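\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\dist}{dist}

\title{The Worst Case of Sequential Greedy for\\ En-Route Truck--Multi-Drone Delivery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Sequential Greedy for en-route delivery, in which drones of speed \(v\) make round trips from a truck that drives along a line. Oommen and Luo proved that with \(k\) drones it achieves at least a \(1-(k/(k+1))^k\) fraction of the optimum coverage. They also bounded, by an integer recurrence, the number of drones it needs for \(n\) deliveries when \(k\) drones suffice, and asked whether these guarantees are tight. We show that both are attained exactly, for every \(k\), when \(v\) may be large in terms of the instance size. For each fixed \(v>1\) and large \(k\), the answer is different. The worst coverage ratio is \(1-e^{-1}\pm O(k^{-7/6})\), so the term \(-1/(2ek)\) of the general bound disappears, and the worst fleet size is \((k\pm O(k^{-1/6}))\ln(n/k)\pm O(k)\), with constants depending on \(v\). Finally, at every speed and for every \(k\ge2\), giving each drone in turn an optimal schedule has coverage ratio exactly \(1-(1-1/k)^k\) and still loses a logarithmic factor in fleet size.
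\end{abstract}

\textbf{Keywords:} truck-drone delivery; greedy algorithms; lower bounds

\section{Introduction}
\label{sec:intro}
Delivery by a truck and its drones has been studied intensively since the work of Murray and Chu~\cite{MC}. In the en-route model of Krizanc et al.~\cite{KNOP}, the truck never stops or turns, and the only decisions are when to launch a drone and where to send it. They proved that serving the most deliveries with one drone is strongly NP-hard, and that always choosing the earliest return is a tight \(\tfrac12\)-approximation. Oommen and Luo~\cite{OL} passed to fleets. Their algorithm, \emph{Sequential Greedy}, schedules one drone after another by the earliest-return rule. They proved two guarantees for \(n\) deliveries.
\begin{itemize}\setlength{\itemsep}{1pt}
\item \textbf{Maximum coverage}: with \(k\) drones, it serves at least a \(1-(k/(k+1))^k\) fraction of the optimum.
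\item \textbf{Minimum fleet size}: if the optimum fleet size is \(k\), it uses at most \(\Gamma_k(n)\) drones, where \(\Gamma_k(n)\) is the number of steps \(r\mapsto\lfloor kr/(k+1)\rfloor\) that take \(n\) to \(0\).
\end{itemize}
They matched the first bound at \(k=2\) and the second at \((n,k)=(5,2)\). They left open the tightness of the first for \(k\ge3\), and the need for the logarithmic factor in the second. We answer both questions and show that the worst case depends on the drone speed \(v\). Table~\ref{tab:results} collects the results.

First, neither bound can be improved as stated. For all \(n\ge k\ge1\) and \(v\ge Cn^3\), where \(C\) is an absolute constant, we construct an instance with optimum fleet size \(k\) on which Sequential Greedy uses exactly \(\Gamma_k(n)\) drones. For \(n=(k+1)^k\), it also attains the coverage bound. These instances lie in both restricted classes considered in~\cite{KNOP,OL}: they are proper and swap-monotone.

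Second, we fix \(v>1\) and determine the worst case for large \(k\), including its second-order term. This is our main result. The analysis in~\cite{OL} allows each drone to close only a \(1/(k+1)\) fraction of the remaining gap to the optimum. At a fixed speed, the worst amortized fraction is \(1/(k+\frac12+o(1))\). The reason is that Greedy loses by serving deliveries long before the optimum does. It can do this persistently only while its flights shrink geometrically, and they then need about as many steps to grow back. Deliveries on one street perpendicular to the route show that this analysis is sharp.

Finally, we ask what a better single-drone subroutine would gain. For every \(v>1\) and \(k\ge2\), even an optimal subroutine, under any tie-breaking rule, raises the worst fraction only to \(1/k\). Both the limit \(1-e^{-1}\) and the logarithmic loss remain.

\begin{table}[ht]
\centering
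\begin{tabular}{llll}
\toprule
subroutine & speed & worst coverage ratio & fleet coefficient\\
\midrule
earliest return & unrestricted & \(1-(k/(k+1))^k\) & \(k+\frac12\pm O(1/k)\)\\[2pt]
earliest return & any fixed \(v>1\) & \(1-e^{-1}\pm O(k^{-7/6})\) & \(k\pm O(k^{-1/6})\)\\[2pt]
optimal, \(k\ge2\) & any fixed \(v>1\) & \(1-(1-1/k)^k\) & \(k-\frac12\pm O(1/k)\)\\
\bottomrule
\end{tabular}
\caption{Fleet coefficient \(a\) means that the algorithm uses \(a\ln(n/k)\pm O(k)\) drones in the worst case when \(k\) suffice. The guarantees in the first and last rows follow from the arguments of~\cite{OL}. We supply the instances for all three rows and the guarantee in the middle row.}
\label{tab:results}
\end{table}

The closest result outside this model is due to Bar-Noy et al.~\cite{BGNS}. They obtained the ratio \(1-(k/(k+1))^k\), with tight examples, for greedy scheduling of jobs with deadlines on \(k\) identical machines. Such examples do not transfer directly, because here one location determines both the window of a delivery and its time-dependent duration. Our first construction uses the familiar pattern of nested windows consumed from the least urgent end, as in the triangular instances for online matching~\cite{KVV}. The shrinking batches in our last construction follow the classical examples for greedy set cover~\cite{Johnson}. Deliveries on a perpendicular street appear in the hardness proof of~\cite{KNOP}.

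\section{Model and Preliminaries}
\label{sec:model}
The truck is at \((t,0)\) at each time \(t\ge0\). A delivery is a point \((x,y)\) with altitude \(y>0\), and several deliveries may coincide. Drones have speed \(v>1\) and range \(R\). A flight leaves the truck, visits one delivery, and rejoins the truck as early as possible. The drone is then ready at once, and different drones do not interact. We identify a flight with its time interval \((s,r]\). We scale so that \(R=v\), which makes a flight feasible exactly when \(s\ge0\) and \(r-s\le1\). Every delivery is assumed to have a feasible flight. Hidden constants depend only on \(v\), unless stated otherwise.

\paragraph{Windows and ellipses.}
Let \(m_v=\frac12\sqrt{v^2-1}\). By~\cite{KNOP}, the launch times from which \((x,y)\) is within range form the \emph{window}
\[
\bigl[x-\tfrac12-w,\ x-\tfrac12+w\bigr],\qquad w=\tfrac v2\sqrt{1-y^2/m_v^2},
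\]
and a launch at either end gives a flight of duration \(1\). For \(I=(s,r]\), put
\[
E(I)=\{z:\lVert z-(s,0)\rVert+\lVert z-(r,0)\rVert\le v|I|\}.
\]
This ellipse has semi-axes \(v|I|/2\) and \(m_v|I|\). Ignoring range, a drone sent to \(z\) at time \(s\) is back by time \(r\) if and only if \(z\in E(I)\). It is back strictly earlier if and only if \(z\) is an interior point. We say that \(I\) \emph{fits} \(z\) if \(s\ge0\), \(|I|\le1\), and \(z\in E(I)\). Set
\[
c=\frac{v-1}{2},\qquad \lambda=1+\frac1c=\frac{v+1}{v-1}.
\]
The triangle inequality gives three facts.
\begin{itemize}\setlength{\itemsep}{1pt}
\item[(E1)] \(E(I)\) contains the closed disk of radius \(c|I|\) about each of \((s,0)\) and \((r,0)\), and lies in the closed disk of radius \((c+1)|I|\) about each.
\item[(E2)] If \((x,y)\in E(I)\), then \(s-c|I|\le x\le r+c|I|\). Equivalently, \(r-x\ge\lambda(s-x)\) and \(x-s\ge\lambda(x-r)\).
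\item[(E3)] If \(I\subseteq I'\), then \(E(I)\subseteq E(I')\).
\end{itemize}

\paragraph{Passes.}
A \emph{greedy pass} schedules one drone from time \(0\). Whenever the drone is on the truck, it flies to the launchable unserved delivery with the earliest return. If there is none, it waits for the next window to open. An \emph{optimal pass} is any single-drone schedule that serves as many unserved deliveries as possible. Sequential Greedy repeats greedy passes, and \emph{Sequential Optimal} repeats optimal passes. Our results hold under every tie-breaking rule. Part (a) of the next lemma is the argument of~\cite[Lem.~1]{OL}.

\begin{lemma}[Structure of a greedy pass]\label{lem:pass}
Let a greedy pass have returns \(p_1<p_2<\cdots\) and flight durations \(\ell_1,\ell_2,\dots\). Let \(Z\) be a set of deliveries that are still unserved after it, and put \(\delta(p)=\min\{c,\dist((p,0),Z)\}\).
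\begin{itemize}\setlength{\itemsep}{1pt}
\item[(a)] If \((s,r]\) contains no return and fits a delivery \(d\) that is unserved before the pass, then \(d\) is served by a flight returning at or before \(s\).
\item[(b)] A flight that follows a wait has duration \(1\). For all \(i\), \(\ell_{i+1}\ge\ell_i/\lambda\) and \(p_{i+1}+c\ell_{i+1}\ge p_i+c\ell_i\).
\item[(c)] For all \(i\), \(\delta(p_i)\ge c\ell_i\) and \(\delta(p_{i+1})\le\lambda\delta(p_i)\). At the last return, \(\delta=c\).
\end{itemize}
\end{lemma}
\begin{proof}
(a) Suppose not. Since \(d\) is launchable at \(s\), the pass has a flight \((s',r']\) with \(s'\le s<r'\), and hence \(r'>r\). By (E3), \((s',r]\) fits \(d\), so \(d\) offered an earlier return at time \(s'\).

(b) After a wait, every launchable delivery is at the left end of its window, so the flight has duration \(1\). By the greedy choice and (E1), every delivery unserved at time \(p_i\) is at distance at least \(c\ell_i\) from \((p_i,0)\). If flight \(i+1\) launches at \(p_i\), then (E1) gives \((c+1)\ell_{i+1}\ge c\ell_i\). After a wait this inequality is trivial. Both claims follow, since \(p_{i+1}\ge p_i+\ell_{i+1}\).

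(c) The first inequality follows from the distance bound in (b) and \(\ell_i\le1\). If \(\delta(p_i)<c\), then \((p_i,p_i+\delta(p_i)/c]\) fits a point of \(Z\). So there is a next return, \(p_{i+1}\le p_i+\delta(p_i)/c\), and \(\delta(p_{i+1})\le\lambda\delta(p_i)\). If \(\delta(p_i)=c\), there is nothing to prove.
\end{proof}

\section{Problem I: Maximum Coverage with a Fixed Fleet}
\label{sec:coverage}
Let \(\rho(k,v)\) be the infimum, over nonempty instances with speed \(v\), of the coverage of \(k\) greedy passes divided by the \(k\)-drone optimum. Define \(\rho_{\mathrm{opt}}(k,v)\) likewise for optimal passes. By~\cite[Thms.~1 and~2]{OL},
\[
\rho(k,v)\ge1-\Bigl(\frac{k}{k+1}\Bigr)^k,\qquad
\rho_{\mathrm{opt}}(k,v)\ge1-\Bigl(1-\frac1k\Bigr)^k.
\]
The constructions below control every pass, so they also apply in Section~\ref{sec:fleet}.

\paragraph{Fast drones.}
The \emph{triangle} of a delivery with window \([a,b]\) has vertices \((a,0)\), \((b+1,0)\), and the delivery itself. An instance is \emph{proper}~\cite{KNOP} if no window contains another and no triangle contains another delivery. It is \emph{swap-monotone}~\cite{OL} if, from any free time, two deliveries that can be served in decreasing \(x\)-order can also be served in increasing \(x\)-order, finishing no later.

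\begin{lemma}[Exact instances]\label{lem:fast}
There is an absolute constant \(C\) such that, for all \(n\ge k\ge1\) and \(v\ge Cn^3\), some instance with \(n\) deliveries has the following properties. Its optimum fleet size is \(k\). Each pass of Sequential Greedy that starts with \(r\) unserved deliveries serves exactly \(\lceil r/(k+1)\rceil\) of them. The instance is proper and swap-monotone, with distinct \(x\)-coordinates.
\end{lemma}
\begin{proof}
Hidden constants in this proof are absolute. For \(1\le j\le n\), put
\[
a_j=-1+\frac{j}{3n},\qquad b_j=\frac{j-1/2}{k},\qquad w_j=\frac{b_j-a_j}{2}\le n.
\]
Place \(d_j\) at \(x_j=(a_j+b_j+1)/2\) and \(y_j=m_v(1-4w_j^2/v^2)^{1/2}\), so that its window is \([a_j,b_j]\). A launch at \(s\in[a_j,b_j]\) gives a flight of duration \(1-\theta\), where \(0\le\theta<1\) and the equation of the ellipse reads
\[
v^2(2\theta-\theta^2)=4w_j^2-4\Bigl(\frac{a_j+b_j}{2}-s+\frac\theta2\Bigr)^2 .
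\]
With \(q_j(s)=(s-a_j)(b_j-s)\), this yields
\begin{equation}\label{eq:theta}
\theta\le\frac{4n^2}{v^2},\qquad \frac{v^2\theta}{2}=q_j(s)\pm O(n^4/v^2).
\end{equation}
For large \(C\), the error term is an arbitrarily small multiple of \(1/n\le1/k\).

\emph{Optimum.} Launching \(d_j\) at time \(\lceil j/k\rceil-1\) is feasible and uses \(k\) drones. No drone can serve two of \(d_1,\dots,d_k\), because their windows close by time \(1-1/(2k)\) and every flight is longer than that.

\emph{Passes.} For \(s\ge0\),
\[
q_{j+1}(s)-q_j(s)=\frac{s-a_{j+1}}{k}-\frac{b_j-s}{3n}\ge\frac1{3k}.
\]
All windows open before time \(0\), and they close in index order. By~\eqref{eq:theta}, a pass therefore takes the unserved delivery of largest index until that delivery has expired, and then it ends. Suppose that it starts with \(d_1,\dots,d_r\). After \(i\) flights the time lies in \([i-4n^3/v^2,i]\), while each \(b_j\) is at least \(1/(2k)\) from every integer. So the next delivery \(d_{r-i}\) is launchable if and only if \(r-i>ki\). The pass thus has \(\lceil r/(k+1)\rceil\) flights and again leaves an initial segment.

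\emph{Properness.} Both window ends increase strictly with \(j\), and \(x_{j+1}-x_j\ge1/(2k)\). The triangle of \(d_i\) is symmetric about \(x=x_i\), with half-base at most \(2n\). Its height above any other \(x_j\) is at most \(m_v(1-1/(4n^2))\), whereas \(y_j\ge m_v(1-4n^2/v^2)\) is larger.

\emph{Swaps.} Let \(i<j\), and suppose that \(d_j,d_i\) can be served in this order from time \(t\). By (E3), it is best not to wait. Then \(t+1-4n^2/v^2\le b_i\), so \(t\le b_i\) and \(t+1\le b_j\). Hence the order \(d_i,d_j\) is feasible too. In both orders, the second launch is within \(4n^2/v^2\) of \(t+1\), and \(q_i,q_j\) have slope \(O(n)\) there. By~\eqref{eq:theta}, the time saved by the order \(d_i,d_j\), multiplied by \(v^2/2\), is
\[
q_i(t)+q_j(t+1)-q_j(t)-q_i(t+1)\pm O(n^4/v^2)=2(x_j-x_i)\pm O(n^4/v^2)>0.\qedhere
\]
\end{proof}

\begin{theorem}[Tightness for every \(k\)]\label{thm:fast-cov}
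For every \(k\ge1\) and \(v\ge C(k+1)^{3k}\), we have \(\rho(k,v)=1-(k/(k+1))^k\). The ratio is attained on a proper, swap-monotone instance.
\end{theorem}
\begin{proof}
Take \(n=(k+1)^k\) in Lemma~\ref{lem:fast}. After \(t\le k\) passes, exactly \(k^t(k+1)^{k-t}\) deliveries remain, while the optimum serves all \(n\).
\end{proof}

\paragraph{One cross street.}
Now fix any \(v>1\). We place all deliveries on one vertical line. Define
\[
\alpha_h=\frac{h+2}{2(h+1)}\lambda^{-h}\quad(h\ge0),\qquad
\gamma_h=\frac{\alpha_{h-1}}{\lambda}-\alpha_h=\frac{\lambda^{-h}}{2h(h+1)}\quad(h\ge1),
\]
and write \(\Lambda(r)=\ln(2+r/k)\). Both sequences decrease, and \(\alpha_0=1\).

\begin{lemma}[Flights to a cross street]\label{lem:street}
Let \(X\in\{0,1\}\).
\begin{itemize}\setlength{\itemsep}{1pt}
\item[(a)] If \(0<y\le\gamma_h\), then \((X+\alpha_h,X+\alpha_{h-1}]\) fits \((X,y)\), and \((1-\alpha_{h-1},1-\alpha_h]\) fits \((1,y)\).
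\item[(b)] Suppose that one drone makes \(b\ge1\) flights to the line \(x=X\), all launched at or after time \(X\). If the first goes to altitude \(y\), then \(b\le\log_\lambda(1/y)+O(1)\).
\item[(c)] Suppose that one drone makes \(a\ge1\) flights to the line \(x=1\), all returning before time \(1\). If the last goes to altitude \(y\), then \(a\le\log_\lambda(1/y)+O(1)\).
\end{itemize}
\end{lemma}
\begin{proof}
In (a), the two distances sum to at most
\[
\alpha_{h-1}+\alpha_h+2\gamma_h\le\alpha_{h-1}+\alpha_h+(v+1)\gamma_h=v(\alpha_{h-1}-\alpha_h).
\]
By (E1), a flight to altitude \(y\) lasts at least \(y/(c+1)\). In particular \(y\le c+1\), which settles (b) for \(b=1\). For \(b\ge2\), (E2) shows that the last launch \(s\) satisfies \(\lambda^{b-2}y/(c+1)\le s-X\le c\). In (c), (E2) shows that the last launch \(s\) satisfies \(y/(c+1)\le1-s\le\lambda^{1-a}\).
\end{proof}

\begin{lemma}[Greedy passes at any speed]\label{lem:slow}
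For all \(v>1\) and \(n,k\ge1\), there are \(n\) deliveries that \(k\) drones can serve, on which each pass of Sequential Greedy that starts with \(r\) unserved deliveries serves at most \(r/(k+\frac12)+O(\Lambda(r))\).
\end{lemma}
\begin{proof}
Place \(d_j\) at \((1,\gamma_{\lceil j/(2k)\rceil})\). The intervals in Lemma~\ref{lem:street}(a) are disjoint, so each drone can serve two deliveries at every altitude. Hence \(k\) drones suffice.

On a vertical line, a lower delivery has a larger window and a strictly earlier return from every launch. Up to relabeling coincident deliveries, a pass on \(d_1,\dots,d_r\) therefore serves \(d_r,d_{r-1},\dots\) in order. Let \(a\) of its flights return before time \(1\), and let \(b\) launch at or after time \(1\). There is at most one other flight. The last of the \(a\) flights and the first of the \(b\) flights serve indices at most \(r-a+1\). Since \(\log_\lambda(1/\gamma_h)=h+O(\ln(1+h))\), Lemma~\ref{lem:street} gives
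\[
\max\{a,b\}\le\frac{r-a}{2k}+O(\Lambda(r)).
\]
Thus \(a\le r/(2k+1)+O(\Lambda(r))\), and
\[
a+b+1\le\frac r{2k}+\Bigl(1-\frac1{2k}\Bigr)a+O(\Lambda(r))\le\frac{2r}{2k+1}+O(\Lambda(r)).\qedhere
\]
\end{proof}

\begin{lemma}[Optimal passes at any speed]\label{lem:exact}
For all \(v>1\) and \(n,k\ge1\), there are \(n\) deliveries that \(k\) drones can serve, on which each pass of Sequential Optimal that starts with \(r\) unserved deliveries serves at most \(r/k+O(\Lambda(r))\).
\end{lemma}
\begin{proof}
A flight to \((0,y)\) launched at \(s\ge0\) lasts \(2(v\sqrt{s^2+y^2}+s)/(v^2-1)\); see~\cite[proof of Lem.~3]{KNOP}. This expression is homogeneous and strictly increasing in \(s\) and \(y\). So for each \(b\ge1\) there is a unique altitude \(\eta_b\) such that, among \(b\) back-to-back flights to \((0,\eta_b)\) from time \(0\), the last has duration exactly \(1\). The earlier flights are shorter, and \(\eta_b\) decreases with \(b\). If all available deliveries lie on \(x=0\) at altitude at least \(\eta_b\), strict monotonicity shows that one drone serves at most \(b\) of them, and serves \(b\) only if all of these have altitude \(\eta_b\).

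Lemma~\ref{lem:street}(b) gives \(\eta_b=O(\lambda^{-b})\). Hence there is \(C'=C'(v)\) such that \(b(r)=\lceil r/k+C'\Lambda(r)\rceil\) satisfies \(\eta_{b(r)}\le\gamma_{\lceil r/k\rceil}\) for all \(r\ge1\). Start with \(r=n\). Place the last \(\min\{r,b(r)\}\) of \(d_1,\dots,d_r\) at \((0,\eta_{b(r)})\) as one batch, and repeat on the rest. Since \(b(r)\) is nondecreasing, later batches are at least as high as earlier ones. By the preceding paragraph, each optimal pass removes exactly the next batch, up to relabeling coincident deliveries. Finally, \(d_j\) has altitude at most \(\gamma_{\lceil j/k\rceil}\), so \(k\) drones suffice by Lemma~\ref{lem:street}(a).
\end{proof}

\begin{theorem}[Bad instances at every speed]\label{thm:street-cov}
For all \(v>1\) and \(k\ge1\),
\[
\rho(k,v)\le1-\Bigl(\frac{2k-1}{2k+1}\Bigr)^k,\qquad
\rho_{\mathrm{opt}}(k,v)=1-\Bigl(1-\frac1k\Bigr)^k.
\]
\end{theorem}
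\begin{proof}
On the instances of Lemmas~\ref{lem:slow} and~\ref{lem:exact}, the first \(k\) passes leave at least \((1-1/\kappa)^kn-O(k\Lambda(n))\) deliveries, with \(\kappa=k+\frac12\) and \(\kappa=k\) respectively. Let \(n\to\infty\). The matching guarantee for optimal passes is~\cite[Thm.~1]{OL}.
\end{proof}

\subsection{A matching guarantee at fixed speed}
\label{sec:matching}
We now show that, at fixed speed and for large \(k\), the constant \(\frac12\) in Lemma~\ref{lem:slow} cannot be increased. The analysis averages over a block of passes.

\begin{lemma}[Block bound]\label{lem:block}
Let \(k\) be sufficiently large in terms of \(v\), and put \(u=\lfloor k^{1/6}\rfloor\) and \(T=u^5\). Fix any feasible \(k\)-drone schedule \(O\). Let greedy pass \(t\) serve \(N_t\) deliveries, and let \(o_t\) deliveries of \(O\) be unserved after \(t\) passes. Then
\[
\sum_{t=1}^T o_{t-1}\le\Bigl(k+\frac12+O(1/u)\Bigr)\sum_{t=1}^T N_t .
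\]
\end{lemma}

The proof reduces to counting the flights of \(O\) whose deliveries Greedy serves ahead of time. We divide them into three types. One type accounts for at most about half of the greedy flights (Lemma~\ref{lem:desc}), and the other two are rare (Lemmas~\ref{lem:asc} and~\ref{lem:local}).

\paragraph{Skipped flights and spare returns.}
Call the flights and drones of \(O\) \emph{reference} flights and drones. A reference flight \emph{dies} in the pass that serves its delivery, and it is \emph{live at \(t\)} if it has not died in the first \(t\) passes. By Lemma~\ref{lem:pass}(a), a flight live at \(t\ge1\) contains a return of pass \(t\). The first such return is its \emph{witness} in that pass. A return is \emph{spare} for a reference drone \(A\) if it is not the witness of a flight of \(A\). Let \(w_t(A)\) count the returns of pass \(t\) that are spare for \(A\). Then
\[
w_t:=\sum_A w_t(A)=kN_t-o_t\ge0 .
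\]
A reference flight is \emph{skipped} if it contains no return of the pass in which it dies. Let \(e_t\) count the skipped flights that die in pass \(t\). Each return lies in at most \(k\) reference flights, so
\begin{equation}\label{eq:charge}
o_{t-1}\le kN_t+e_t .
\end{equation}
The estimate \(e_t\le N_t\) recovers~\cite[Lem.~2]{OL}. Our aim is to halve it on average.

Put \(N=N_1\). Each flight of pass \(t+1\) contains a return of pass \(t\), so \(N_t\) is nonincreasing. Sums over \(t\) run from \(1\) to \(T\). Until the proof of Lemma~\ref{lem:block} is complete, we assume
\begin{equation}\label{eq:assume}
\sum o_{t-1}>(k+\tfrac12)\sum N_t,
\end{equation}
since otherwise there is nothing to prove.

\begin{lemma}[The passes have similar sizes]\label{lem:sizes}
We have \(\sum w_t\le NT/2\), \(N_T\ge(1-2/u)N\), and \(N\ge k/100\).
\end{lemma}
\begin{proof}
Since \(o_{t-1}-o_t\le N_t\), we have \(w_t\le(k+1)N_t-o_{t-1}\). Summing and using~\eqref{eq:assume} gives the first claim. Next,
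\[
k(N-N_T)\le o_1-o_T+w_1\le2NT,
\]
and \(T/k\le1/u\) gives the second.

Split the passes into at most \(1+2NT/k\) runs on which \(N_t\) is constant. Within a run, \(w_t-w_{t-1}\) is the number of deaths in pass \(t\). A death in a pass that is neither the first nor one of the last seven of its run therefore adds \(1\) to at least eight of the \(w_t\). Hence
\[
\sum e_t\le\frac{NT}{16}+8N\Bigl(1+\frac{2NT}{k}\Bigr).
\]
By~\eqref{eq:charge} and~\eqref{eq:assume}, \(\sum e_t>\frac12\sum N_t\ge NT/4\). For large \(T\), these inequalities give \(N\ge k/100\).
\end{proof}

Call a quantity \emph{negligible} if it is \(O(NT/u)=O(Nu^4)\). It remains to bound \(\sum e_t\) by \(NT/2\) plus a negligible amount. Note that \(k=O(u^6)\) and \(k=O(N)\).

\paragraph{Anchors and servers.}
Choose a reference drone \(B\) with \(\sum w_t(B)\le NT/(2k)\). Then choose a residue class of passes modulo \(u\), called the \emph{sampled} passes, such that
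\begin{equation}\label{eq:sample}
\sum_{t\text{ sampled}}\bigl(w_t+kw_t(B)\bigr)\le NT/u .
\end{equation}
Both exist by averaging. Let \(t_\circ\) and \(t^\ast\) be the first and last sampled passes in \(\{1,\dots,T\}\). Let \(Z\) be the set of deliveries unserved after pass \(t^\ast\), and define \(\delta\) as in Lemma~\ref{lem:pass}. The flights of \(B\) that are live at \(t^\ast\) are the \emph{anchors}. Their number is at most \(N\) and equals
\begin{equation}\label{eq:anchors}
N_{t^\ast}-w_{t^\ast}(B)\ge N-3N/u .
\end{equation}

Consider a pass \(t\le t^\ast\), with returns \(p_i\) and durations \(\ell_i\). Its flight \(i\) is \emph{regular} if \(i\ge3\) and \(p_{i-2},p_{i-1},p_i\) are all witnesses of anchors. By~\eqref{eq:anchors}, at most \(9N/u+2\) flights of the pass are not regular. A regular flight satisfies
\begin{equation}\label{eq:regular}
\delta(p_i)\le v\lambda\ell_i .
\end{equation}
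This is clear if \(\ell_i\ge1/\lambda\). Otherwise, Lemma~\ref{lem:pass}(b) shows that neither flight \(i-1\) nor flight \(i\) follows a wait, and \(p_i-p_{i-2}\le(\lambda+1)\ell_i\). The anchor with witness \(p_{i-1}\) lies in \((p_{i-2},p_i]\). By (E3) and (E1), its delivery is within \((c+1)(\lambda+1)\ell_i=v\lambda\ell_i\) of \((p_i,0)\).

Now let \(I=(s,r]\) be a skipped flight to \((x,y)\) that dies in pass \(t\le t^\ast\). By Lemma~\ref{lem:pass}(a), its delivery is served by a flight \(i\) of that pass with \(p_i\le s\). We call this flight the \emph{server} of \(I\). Distinct skipped flights have distinct servers. The same lemma gives \(E(I)\cap Z=\emptyset\), so (E1) and (E2) give
\begin{equation}\label{eq:empty}
\dist((s,0),Z)>c|I|\ge s-x .
\end{equation}
Suppose that \(K=(s_K,r_K]\) is a flight to a point of \(Z\), with \(r_K\le s\). By (E1), that point is within \(c|K|+s-s_K\) of \((s,0)\). Thus~\eqref{eq:empty} gives \(c|K|>s_K-x\), that is,
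\begin{equation}\label{eq:expand}
r_K-x>\lambda(s_K-x).
\end{equation}

Put \(M=u^2\). Discard the skipped flights that die outside the passes \(t_\circ+1,\dots,t^\ast\). There are at most \(uN\) of them. Also discard \(I\) if its server \(i\) is not regular, or if flight \(i+M\) of the same pass exists and is not regular. The total number discarded is negligible. We call each remaining \(I\)
\begin{itemize}\setlength{\itemsep}{1pt}
\item \emph{descending} if \(p_{i+M}\) exists and \(p_{i+M}\le x\);
\item \emph{ascending} if it is not descending and \(s-p_i\ge\lambda^{2M}\ell_i\);
\item \emph{local} otherwise.
\end{itemize}

\begin{lemma}[Descending flights]\label{lem:desc}
At most \((\frac12+O(1/M))N\) descending flights die in any one pass.
\end{lemma}
\begin{proof}
Let flight \(i\) of pass \(t\) be the server of a descending flight to \((x,y)\). For \(i\le j\le i+M\), (E2) and Lemma~\ref{lem:pass}(b) give \(0\le x-p_j\le c\ell_j\). For \(j>i\), it follows that \(x-p_{j-1}\ge x-p_j+\ell_j\ge\lambda(x-p_j)\). Therefore
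\[
\ell_{i+M}\le x-p_{i+M-1}\le\lambda^{1-M}c\ell_i\le\lambda^{1-M}\delta(p_i).
\]
By~\eqref{eq:regular}, \(\delta(p_{i+M})\le v\lambda^{2-M}\delta(p_i)\).

Put \(\varphi_j=\log_\lambda\delta(p_j)\) for \(j\le N_t\), and \(\varphi_j=\log_\lambda c\) for \(j>N_t\). Since \(\delta\le c\),
\[
\sum_{j=1}^{N_t}(\varphi_{j+M}-\varphi_j)=\sum_{j=1}^{M}(\varphi_{N_t+j}-\varphi_j)\ge0 .
\]
By Lemma~\ref{lem:pass}(c), every term on the left is at most \(M\). The terms indexed by servers of descending flights are at most \(-M+O(1)\). So there are at most \(N_tM/(2M-O(1))\) such servers.
\end{proof}

\begin{lemma}[Ascending flights]\label{lem:asc}
The number of ascending flights is negligible.
\end{lemma}
\begin{proof}
Let \(I=(s,r]\) be an ascending flight to \((x,y)\), with server \(i\). Put \(g=s-x\) and \(\varepsilon=v(\lambda+1)\ell_i\). By (E2), \(|x-p_i|\le v\ell_i\), and so
\[
(\lambda^{2M}-v)\ell_i\le g\le c|I|\le c,\qquad \varepsilon=O(\lambda^{-2M}g).
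\]
For large \(M\), the right side of~\eqref{eq:regular} is less than \(c\). Hence some \(z\in Z\) is within \(\varepsilon\) of \((x,0)\). In particular, every ascending flight satisfies
\begin{equation}\label{eq:near}
\dist((s,0),Z)\le g+\varepsilon\le2c|I| .
\end{equation}

Let \(I'=(s',r']\) be an earlier ascending flight of the same drone \(A\). In the rest of this proof, all returns are those of pass \(t^\ast\). We claim that \((s',r]\) contains more than \(M\) returns or a return that is spare for \(A\).

Suppose instead that it contains \(j\le M\) returns, none spare for \(A\). Since \(I'\) and \(I\) are not live at \(t^\ast\), drone \(A\) has \(j\) flights to points of \(Z\) between them. Applying~\eqref{eq:expand} to each gives
\[
r'-x\le\lambda^{-j}g .
\]
Define \(\tau_h=x-\varepsilon+\lambda^{-h}g\) for \(-1\le h\le M\). For large \(M\), we have \(\tau_M\ge x+\varepsilon\ge p_i>0\). By (E2), \(\tau_{-1}\le r\). For \(0\le h\le M\), the interval \((\tau_h,\tau_{h-1}]\) has length \(\lambda^{-h}g/c\le1\), and \(z\) is within \(\lambda^{-h}g\) of \((\tau_h,0)\). So this interval fits \(z\) and contains a return. Thus \((\tau_j,r]\) contains at least \(j+1\) returns, which forces \(s'>\tau_j\). We obtain
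\[
s'-x>\lambda^{-j}g-\varepsilon,\qquad |I'|<\varepsilon .
\]
By~\eqref{eq:near} for \(I'\), some point of \(Z\) is within \(2c\varepsilon\) of \((s',0)\). For large \(M\), \(2c\varepsilon<\lambda^{-M}g-\varepsilon<s'-x\). This point is then within \(s-x\) of \((s,0)\), contradicting~\eqref{eq:empty}.

Apply the claim to each pair of consecutive ascending flights of \(A\). A return lies in at most two of the resulting intervals, so \(A\) has at most \(1+2N/M+2w_{t^\ast}(A)\) ascending flights. The sum over \(A\) is \(k+2kN/u^2+2w_{t^\ast}\), which is negligible by~\eqref{eq:sample}.
\end{proof}

The last type needs a combinatorial argument. Local flights are spread thinly over time and over the passes. We show that, because few returns are spare, almost all deaths are concentrated near deaths on drone \(B\).

\begin{lemma}[Local flights]\label{lem:local}
The number of local flights is negligible.
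\end{lemma}
\begin{proof}
Cut the time axis \((0,\infty)\) at the right end of every \(M\)th anchor. Call the resulting intervals, open on the left, \emph{strips}. Every flight of \(B\) lies in one strip. At most \(kN/M\) reference flights cross a cut. This is negligible, and we ignore them.

\emph{Step 1: a strip contains at most \(6M+1\) local flights that die in a given pass.}
Let \(I=(s,r]\) be a local flight to \((x,y)\), with server \(i\). Consider the anchors inside \((p_i,s]\). At most \(M+1\) of them have their witness among \(p_{i+1},\dots,p_{i+M+1}\). Since \(I\) is not descending, any other one starts at or after
\[
p_{i+M+1}\ge x+\ell_{i+M+1}\ge x+\lambda^{-M-1}\ell_i .
\]
Since \(I\) is not ascending, it ends by \(s\le x+(\lambda^{2M}+v)\ell_i\). By~\eqref{eq:expand}, there are at most \(3M+O(1)\) such anchors. So \((p_i,s]\) contains at most \(5M\) anchors. The server is regular, so \(p_i\) is the witness of an anchor. That anchor is in the strip of \(I\) or among the \(5M+1\) anchors just before this strip. This leaves at most \(6M+1\) possible servers.

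\emph{Step 2: two grids.}
Group the strips into \emph{columns} of \(u^2\) consecutive strips. There are \(O(N/u^4)\) columns. A \emph{row} is a set of passes \((t,t+u]\), where \(t\) and \(t+u\) are sampled. Group the rows into at most \(u^2\) \emph{bands} of \(u^2\) consecutive rows. The last column and band may be shorter. We use two kinds of rectangles:
\[
\text{\emph{box}}=\text{column}\times\text{row},\qquad
\text{\emph{cell}}=\text{strip}\times\text{band}.
\]
A reference flight \emph{belongs} to a rectangle \(X\times(t,t']\) if it lies in \(X\) and dies in a pass in \((t,t']\). The rectangle is \emph{quiet} if no flight of \(B\) belongs to it.

By~\eqref{eq:anchors}, at most \(3N/u\) flights of \(B\) die in passes \(2,\dots,t^\ast\). So there are \(O(N/u)\) rectangles that are not quiet. Each consists of at most \(u^3\) pairs of a strip and a pass, so by Step~1 only \(O(u^5)\) local flights belong to it. The total is negligible. It remains to count, for each drone \(A\), the flights whose box and cell are both quiet.

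\emph{Step 3: few flights of \(A\) belong to a quiet rectangle.}
For a rectangle \(X\times(t,t']\), let \(\sigma\) count the returns of passes \(t\) and \(t'\) in \(X\) that are spare for \(A\) or for \(B\). Put
\[
\omega(A)=\sum_{t\text{ sampled}}\bigl(w_t(A)+w_t(B)\bigr).
\]
The sum of \(\sigma\) over all boxes is at most \(2\omega(A)\), and so is its sum over all cells.

If the rectangle is quiet, the same flights \(B_1,\dots,B_b\) of \(B\) in \(X\), listed in time order, are live at \(t\) and at \(t'\). Let \(\sigma_t\) and \(\sigma_{t'}\) be the contributions of the two passes to \(\sigma\). Pass \(t\) has at most \(b+\sigma_t\) returns in \(X\), so at most this many flights of \(A\) inside \(X\) are live at \(t\). Pass \(t'\) has at least \(b\) returns in \(X\), and at least \(b-\sigma_{t'}\) of them are witnesses of flights of \(A\). At most two of these flights extend outside \(X\). Hence at most \(2+\sigma\) flights of \(A\) belong to the rectangle. In particular, quiet boxes with \(\sigma>0\) account for at most \(6\omega(A)\) flights of \(A\).

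\emph{Step 4: the remaining flights form monotone sequences.}
Fix a column \(X\). Let \(\mathcal F\) be the set of flights of \(A\) that lie in a strip of \(X\) and belong to a quiet box with \(\sigma=0\). We split \(\mathcal F\) into four classes so that, within each class, the row is a monotone function of time.

Let \(I\in\mathcal F\) belong to \(X\times(t,t']\), and take \(B_1,\dots,B_b\) as above. Since \(\sigma=0\), the returns of pass \(t\) in \(X\) are exactly the witnesses of these flights. The witness of \(B_i\) is also the witness of a flight \(f(i)\) of \(A\). Among the flights of \(A\) live at \(t\), the flights \(f(1),\dots,f(b)\) are consecutive and include all those inside \(X\). Define \(f'\) in the same way for pass \(t'\).

We have \(I=f(j)\) for some \(j\), and \(f'(j)\ne I\) because \(I\) is not live at \(t'\). Call \(I\) \emph{forward} if \(f'(j)\) is later than \(I\), and \emph{backward} otherwise. Suppose that \(I\) is forward. Every \(f'(i)\) is live at \(t\), and the \(f(i)\) are consecutive among such flights. Induction therefore shows that
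\[
f'(i)\text{ is later than }f(i)\quad\text{for all }i\ge j .
\]
Let \(I^+\in\mathcal F\) be later in time than \(I\).
\begin{itemize}\setlength{\itemsep}{1pt}
\item Suppose that \(I^+\) dies in a later row. Then \(I^+=f(i)=f'(i')\) for some \(i>j\) and \(i'\ne i\). It meets both \(B_i\) and \(B_{i'}\), so it is not contained in any flight of \(B\).
\item Suppose that \(I^+\) dies in an earlier row. Take the largest \(i\ge j\) such that \(f(i)\) precedes \(I^+\). Neither \(I^+\) nor any flight of \(A\) between \(f(i)\) and \(I^+\) is live at \(t\). So \(f'(i)\) follows \(I^+\). As \(B_i\) meets both \(f(i)\) and \(f'(i)\), it contains \(I^+\).
\end{itemize}
Thus the row never increases along the forward flights that are contained in a flight of \(B\), and it never decreases along the other forward flights. Exchanging left and right gives two monotone classes of backward flights.

A column has at most \(u^2\) strips, and there are at most \(u^2\) bands. So each class meets at most \(2u^2\) cells. By Step~3, the number of flights of \(\mathcal F\) in quiet cells is at most \(16u^2\) plus the sum of \(\sigma\) over the cells of \(X\).

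Summing over columns, drone \(A\) has at most \(O(N/u^2)+8\omega(A)\) flights whose box and cell are both quiet. By~\eqref{eq:sample}, \(\sum_A\omega(A)\le NT/u\). The sum over all \(k\) drones is therefore negligible.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Lemmas~\ref{lem:desc}--\ref{lem:local} give \(\sum e_t\le(\frac12+O(1/u))NT\). Lemma~\ref{lem:sizes} gives \(\sum N_t\ge(1-2/u)NT\). Now sum~\eqref{eq:charge}.
\end{proof}

\begin{lemma}[Decay of the gap]\label{lem:decay}
Suppose that \(k\) drones can serve \(m\) deliveries, and let \(\Delta_t\) be \(m\) minus the coverage of the first \(t\) greedy passes. Then
\[
\Delta_t\le m\exp\Bigl(-\frac tk+O\Bigl(\Bigl(1+\frac tk\Bigr)k^{-7/6}\Bigr)\Bigr).
\]
\end{lemma}
\begin{proof}
Assume \(\Delta_t>0\), and let \(O\) serve \(m\) deliveries. Put \(\mu=1+1/k\). Since \(\Delta_i\le o_i\le kN_i\), each pass satisfies \(\Delta_{i-1}\ge\mu\Delta_i\). It therefore lowers \(\ln\Delta\) by at least \(1/k-1/(2k^2)\). This suffices when \(k\) is bounded in terms of \(v\).

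For large \(k\), consider any \(T\) consecutive passes among the first \(t\), and renumber them \(1,\dots,T\). Apply Lemma~\ref{lem:block} to the deliveries unserved at their start, with \(O\) restricted to these deliveries. This gives
\[
(k+1)(\mu^T-1)\Delta_T\le\sum_{i=1}^T\Delta_{i-1}\le\bigl(k+\tfrac12+O(1/u)\bigr)(\Delta_0-\Delta_T).
\]
Rearranging,
\[
\frac{\Delta_0}{\Delta_T}\ge\mu^T\Bigl(1+\frac{1-O(1/u)}{2k}\,(1-\mu^{-T})\Bigr).
\]
Since \(T/k\le1/u\), we have \(1-\mu^{-T}\ge(1-O(1/u))T/k\). Hence
\[
\ln\frac{\Delta_0}{\Delta_T}\ge\frac Tk-\frac{T}{2k^2}+(1-O(1/u))\frac{T}{2k^2}=\frac Tk\Bigl(1-O\Bigl(\frac1{uk}\Bigr)\Bigr).
\]
Divide the \(t\) passes into such blocks and fewer than \(T\) further passes. Together, the latter fall short of \(1/k\) per pass by at most \(T/(2k^2)\le1/(uk)\). Finally, \(1/(uk)=O(k^{-7/6})\).
\end{proof}

\begin{theorem}[Coverage at fixed speed]\label{thm:fixed-cov}
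For every fixed \(v>1\),
\[
1-e^{-1}-O(k^{-7/6})\le\rho(k,v)\le1-e^{-1}+O(k^{-2}).
\]
In particular, \(\rho(k,v)>1-(k/(k+1))^k\) for all \(k\) that are sufficiently large in terms of \(v\).
\end{theorem}
\begin{proof}
The lower bound is Lemma~\ref{lem:decay} with \(t=k\). The upper bound is Theorem~\ref{thm:street-cov}, since \(k\ln\frac{2k+1}{2k-1}=1+O(k^{-2})\). For the last claim, \(1-(k/(k+1))^k=1-e^{-1}-1/(2ek)+O(k^{-2})\).
\end{proof}

\section{Problem II: Minimum Fleet Size}
\label{sec:fleet}
Here the passes continue until no delivery is left. For \(n\ge k\), let \(F(n,k,v)\) be the largest number of drones that Sequential Greedy uses on an instance with speed \(v\) whose \(n\) deliveries can be served by \(k\) drones. Define \(F_{\mathrm{opt}}(n,k,v)\) likewise for Sequential Optimal. Dividing either quantity by \(k\) gives a lower bound on the approximation ratio. We begin with the integer bound of~\cite[Thm.~5]{OL}.

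\begin{theorem}[Tightness for every \(n\) and \(k\)]\label{thm:fast-fleet}
For all \(n\ge k\ge1\) and \(v\ge Cn^3\), there is a proper, swap-monotone instance with \(n\) deliveries and optimum fleet size \(k\) on which Sequential Greedy uses exactly \(\Gamma_k(n)\) drones.
\end{theorem}
\begin{proof}
In Lemma~\ref{lem:fast}, each pass replaces \(r\) by \(r-\lceil r/(k+1)\rceil=\lfloor kr/(k+1)\rfloor\).
\end{proof}

\begin{lemma}[Counting passes]\label{lem:count}
Let \(\max\{k,\frac32\}\le\kappa\le k+1\) and \(n\ge k\). Suppose that each pass that starts with \(r\ge k\) unserved deliveries serves at most \(r/\kappa+C'\Lambda(r)\). Then serving all \(n\) deliveries takes at least
\[
\frac{\ln(n/k)}{\ln(\kappa/(\kappa-1))}-O(k)
\]
passes, where the hidden constant depends only on \(C'\).
\end{lemma}
\begin{proof}
Let \(k\xi_t\) deliveries remain after \(t\) passes, and put \(\beta=1-1/\kappa\ge\frac13\). While \(\xi_t\ge1\), we have \(\ln(2+\xi_t)\le2\sqrt{\xi_t}\), so \(\xi_{t+1}\ge\beta\xi_t-2C'\sqrt{\xi_t}/k\). This implies \(\sqrt{\xi_{t+1}}\ge\sqrt{\beta\xi_t}-4C'/k\). Since \(1-\sqrt\beta\ge1/(4k)\),
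\[
\sqrt{\xi_{t+1}}+16C'\ge\sqrt\beta\,\bigl(\sqrt{\xi_t}+16C'\bigr).
\]
The first \(t\) with \(\xi_t<1\) therefore satisfies \(\beta^tn/k\le(1+16C')^2\). Take logarithms and use \(\ln(1/\beta)\ge1/(2k)\).
\end{proof}

With \(\kappa=k+1\), the lemma gives \(\Gamma_k(n)\ge\ln(n/k)/\ln(1+1/k)-O(k)\). This is exact up to \(O(k)\), because each step multiplies \(r\) by at most \(k/(k+1)\), and at most \(k\) steps remain once \(r\le k\). The coefficient \(1/\ln(1+1/k)\) is \(k+\frac12-O(1/k)\). At fixed speed, the \(\frac12\) disappears as \(k\) grows.

\begin{theorem}[Fleet size at fixed speed]\label{thm:fixed-fleet}
Fix \(v>1\). For all \(n\ge k\ge1\),
\[
\frac{\ln(n/k)}{\ln\frac{2k+1}{2k-1}}-O(k)\le F(n,k,v)\le\bigl(k+O(k^{-1/6})\bigr)\ln\frac nk+O(k),
\]
and \(1/\ln\frac{2k+1}{2k-1}=k-O(1/k)\). For all \(n\ge k\ge2\),
\[
F_{\mathrm{opt}}(n,k,v)=\frac{\ln(n/k)}{\ln\frac{k}{k-1}}\pm O(k).
\]
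\end{theorem}
\begin{proof}
The lower bounds follow from Lemma~\ref{lem:count}, applied to Lemma~\ref{lem:slow} with \(\kappa=k+\frac12\) and to Lemma~\ref{lem:exact} with \(\kappa=k\).

For the upper bounds, it suffices to reduce the number of unserved deliveries to at most \(k\), since each further pass serves at least one. For large \(k\), Lemma~\ref{lem:decay} with \(m=n\) shows that \((k+O(k^{-1/6}))\ln(n/k)+O(1)\) greedy passes do so. For bounded \(k\), the inequality \(\Delta_{t-1}\ge(1+1/k)\Delta_t\) gives \(\lceil(k+1)\ln(n/k)\rceil\) passes, which has the same form. An optimal pass serves at least a \(1/k\) fraction of the unserved deliveries, which gives the last bound.
\end{proof}

\begin{corollary}[When one drone suffices]\label{cor:one}
For every fixed \(v>1\), there are instances with \(n\) deliveries that one drone can serve, on which Sequential Greedy uses at least \(\log_3n-O(1)\) drones. For \(v\ge Cn^3\), the worst case is exactly \(\lfloor\log_2n\rfloor+1\).
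\end{corollary}
\begin{proof}
Take \(k=1\) in Theorems~\ref{thm:fixed-fleet} and~\ref{thm:fast-fleet}, and note that \(\Gamma_1(n)=\lfloor\log_2n\rfloor+1\).
\end{proof}

\section{Conclusion and Open Problems}
\label{sec:conclusion}
With unrestricted speed, both guarantees of Oommen and Luo for Sequential Greedy are exact, even on proper, swap-monotone instances. At a fixed speed, the limit \(1-e^{-1}\) and the logarithmic fleet ratio remain, but the second-order terms improve for large \(k\), and one cross street shows that they improve no further. Optimal passes change the second-order terms again and leave the leading terms intact.

For small \(k\) and fixed \(v\), the exact constants are open. Even for \(k=1\), we place the worst fleet size only between \(\log_3n-O(1)\) and \(\log_2n+1\). We have not optimized the exponent \(7/6\) or the dependence of our constants on \(v\). It would be interesting to know how fast \(v\) must grow with \(k\) for the worst case to move from the second row of Table~\ref{tab:results} to the first.

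\end{document}
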